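# A short proof of the complexity bounds for location problems on the real line

Claude

*Autonomous unpublished manuscript*

In this note we give a short, self-contained proof of the result of Hassin and Tamir that the $p$-facility location model on $n$ points of a line, with setup costs and monotone disutilities computable in constant time, is solvable in $O(n^2)$ time. The proof consists of one exchange argument and a telescoping sum. We also derive their bounds for linear and step disutilities on sorted points.

facility location, median problems, coverage problems, dynamic programming

## 0. Introduction

We study the problem of opening at most $p$ centers among $n$ demand points on a line so as to minimize the sum of the setup costs and the disutilities of distance. Hassin and Tamir [6] reduced the complexity of this model from $O(pn^2)$ to $O(n^2)$. They established quadrangle inequalities for two coupled recursions and then invoked linear time algorithms for concave dynamic programming, e.g., [5,13], which rest on the recursive matrix searching of [1]. Later work gives faster algorithms for special cases [3] and for the related shortest path problem with Monge arc lengths [2,4,12], at the price of further machinery.

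The most elementary route that we know of in the literature is the method of Knuth [8] and Yao [15]. Its use for partitioning a line is well known; in particular, Wu and Zhang [14] exploit monotonicity in the number of levels to design scalar quantizers. On that route one writes the objective as a path length, proves a quadrangle inequality for the arcs, transfers it to optimal paths, and deduces that the minimizers are monotone in each of two parameters.

We keep Knuth's way of using this monotonicity, but we obtain it in a single step, by comparing the centers nearest to one demand point in two solutions (Lemma 1). No quadrangle inequality, matrix searching or other outside result is needed. The complete proof of the $O(n^2)$ bound is in Section 1.

Sections 2–4 treat the special cases of [6], for sorted points. A standard queue gives $O(pn)$ bounds for linear disutilities and for two stepwise subcases, and $O(n)$ bounds when the number of centers is unrestricted. A direct sweep, with no linear programming, solves the unrestricted stepwise model in $O(n\log n)$ time. We do not reprove the matrix searching tool of [6], which executes a stage of the recursion in $O(n)$ time whenever sums of disutilities can be queried in constant time. None of these bounds requires it.

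## 1. The general model

Let $v_1<v_2<\cdots<v_n$ be the demand points, given in this order. We refer to a point by its index. Point $t$ has a real setup cost $C_t$ and a real nondecreasing disutility function $f_t$. An arithmetic operation, a comparison and an evaluation of $f_t$ each take constant time. The cost of a nonempty set of centers $S\subseteq\{1,\dots,n\}$ is

$$z(S)=\sum_{j\in S}C_j+\sum_{t=1}^n f_t\Big(\min_{j\in S}|v_t-v_j|\Big).$$

Given $p$, $1\le p\le n$, the model is

$$\text{Minimize } z(S)\quad\text{subject to } 1\le |S|\le p. \tag{1.1}$$

It includes the $p$-median problem (linear $f_t$ and no setup costs) and the $p$-coverage problem (step functions $f_t$). For $p=n$ it is the simple plant location problem, which we call the *relaxed model*, as in [6].

We classify the solutions by their rightmost center. For $1\le q\le p$ and $1\le j\le n$, *subproblem* $(q,j)$ is

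$$G^q(j)=\min\{z(S): |S|\le q,\ \max S=j\}.$$

The optimal value of (1.1) is $\min_{1\le j\le n}G^p(j)$.

Suppose that a center $j$ is added to a set $S$ with $\max S=i<j$. The points $t\le i$ gain nothing from $j$, and the points $t>i$ make no use of the centers to the left of $i$. The cost therefore changes by

$$w(i,j)=z(\{i,j\})-z(\{i\}).$$

Put $w(0,j)=z(\{j\})$ and $G^q(0)=0$. Then $G^1(j)=w(0,j)$ and

$$G^q(j)=\min_{0\le i<j}\{G^{q-1}(i)+w(i,j)\},\qquad q\ge2. \tag{1.2}$$

Term $i$ of (1.2) is the least cost of a feasible set for $(q,j)$ whose second center from the right is $i$, where $i=0$ means that there is none. Let $K^q(j)$ be the smallest minimizer in (1.2), and let $K^1(j)=0$. For the relaxed model, (1.2) holds with the superscripts omitted.

**Lemma 1.** *If $q\le q'$ and $j\le j'$, then $K^q(j)\le K^{q'}(j')$.*

**Proof.** Let $X$ and $Y$ be optimal for $(q,j)$ and $(q',j')$, respectively. List their centers from right to left as $x_1,x_2,\dots$ and $y_1,y_2,\dots$, and continue both lists with zeros. Choose $Y$ so that $y_2=K^{q'}(j')$.

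The sequences $\min\{x_k,y_k\}$ and $\max\{x_k,y_k\}$, $k=1,2,\dots$, also decrease strictly until they reach zero. Let $L$ and $R$ be the respective sets of nonzero terms. Then

$$\max L=j,\quad |L|=\min\{|X|,|Y|\}\le q,\qquad \max R=j',\quad |R|=\max\{|X|,|Y|\}\le q',$$

so $L$ is feasible for $(q,j)$ and $R$ is feasible for $(q',j')$. We claim that

$$z(L)+z(R)\le z(X)+z(Y). \tag{1.3}$$

Both sides contain the same setup costs. Fix a demand point $t$, and let $x_k$ and $y_h$ be centers nearest to it in $X$ and $Y$. Since $f_t$ is nondecreasing, it suffices to show that one of $L,R$ has a center at least as close to $t$ as $x_k$, and the other has a center at least as close as $y_h$.

This is clear if $k=h$. Otherwise, since the claim is symmetric in $X$ and $Y$, assume that $k<h$. Then $y_k>t$, for otherwise $y_h<y_k\le t$ and $y_h$ would not be nearest. Likewise $x_h<t$, for otherwise $t\le x_h<x_k$. Hence the center $\min\{x_k,y_k\}$ of $L$ lies between $x_k$ and $t$, and the center $\max\{x_h,y_h\}$ of $R$ lies between $y_h$ and $t$, endpoints included. This proves (1.3).

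The optimality of $Y$ gives $z(R)\ge z(Y)$, and so $z(L)\le z(X)$. Thus $L$ is optimal for $(q,j)$, and $K^q(j)\le\min\{x_2,y_2\}\le K^{q'}(j')$. $\square$

Taking coordinatewise minima and maxima is the usual lattice argument [9]. It has been applied to paths with Monge arc lengths, e.g., in [4], and related exchanges appear in [2,12]. In the present model (1.3) follows from the order of the points alone.

**Theorem 1.** *The model (1.1) can be solved in $O(n^2)$ time.*

**Proof.** Suppose first that $w$ has been tabulated. For $q=2,\dots,p$, evaluate (1.2) in the order $j=n,\dots,1$. By Lemma 1, we find $G^q(j)$ and $K^q(j)$ by examining only the indices $i<j$ with

$$K^{q-1}(j)\le i\le K^q(j+1),$$

where $K^q(n+1)=n-1$. Let $\sigma_q=\sum_{j=1}^nK^q(j)$. The number of terms examined at stage $q$ is at most

$$\sum_{j=1}^n\big(K^q(j+1)-K^{q-1}(j)+1\big)\le\sigma_q-\sigma_{q-1}+2n.$$

The total over all stages is at most $\sigma_p+2pn\le n^2/2+2pn$. An optimal set is recovered by starting at an index $j\ge1$ that minimizes $G^p(j)$ and following the minimizers back to $0$.

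To tabulate $w$, compute in $O(n^2)$ time the partial sums

$$T(m,j)=\sum_{t>m}f_t(|v_t-v_j|),\qquad 0\le m\le n,\ 1\le j\le n.$$

Then $w(0,j)=C_j+T(0,j)$. For $1\le i<j$, let $m$ be the last index with $v_m\le(v_i+v_j)/2$. The points strictly closer to $j$ than to $i$ are those with $t>m$, so

$$w(i,j)=C_j+T(m,j)-T(m,i). \tag{1.4}$$

For a fixed $i$ the index $m$ is nondecreasing in $j$, and one scan gives $w(i,j)$ for all $j>i$ in $O(n)$ time. $\square$

The general model is now settled. In the remaining sections we use the form of the functions $f_t$ to avoid tabulating $w$.

## 2. The linear case

We will use the following standard device (cf. [7,11]), here and in Section 3.

**Lemma 2.** *Let $\phi_1,\phi_2,\dots$ be real functions, each computable in constant time. Suppose that for $i<k$ one can find in constant time a threshold $\tau(i,k)\in[-\infty,\infty]$ such that $\phi_i(x)\le\phi_k(x)$ for $x<\tau(i,k)$ and $\phi_k(x)\le\phi_i(x)$ for $x\ge\tau(i,k)$. Consider $N$ operations, each of which either inserts the next function or asks which inserted function is smallest at a point $x$. If the query points are nondecreasing, the total time is $O(N)$.*

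**Proof.** Keep a queue $i_1<\cdots<i_s$ in which the thresholds of consecutive members increase.

To insert $k$, delete the last member as long as $s\ge2$ and $\tau(i_s,k)\le\tau(i_{s-1},i_s)$, and then append $k$. At every $x$, either $\phi_{i_{s-1}}$ or $\phi_k$ is no larger than the deleted function.

To answer a query $x$, delete the first member as long as $s\ge2$ and $\tau(i_1,i_2)\le x$. Its successor is no larger at $x$ and at all later query points. Now $x$ is below all the remaining thresholds, so the first member is the answer. Each function is deleted at most once. $\square$

Let $f_t(x)=a_tx$ with $a_t\ge0$. Our treatment of this case is essentially that of [6]. The midpoint index in (1.4) satisfies $i\le m<j$. It minimizes $T(m,j)-T(m,i)$ over all $m$, because the differences $f_t(|v_t-v_j|)-f_t(|v_t-v_i|)$ are nonnegative up to that index and nonpositive after it. Hence (1.2) splits into

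$$F(m)=\min_{1\le i\le m}\{G^{q-1}(i)-T(m,i)\},\qquad G^q(j)=C_j+\min_{0\le m<j}\{F(m)+T(m,j)\},$$

with $F(0)=0$. Define $A_m=\sum_{t\le m}a_t$ and $V_m=\sum_{t\le m}a_tv_t$. Then

$$\begin{aligned}
T(m,i)&=V_n-V_m-v_i(A_n-A_m), && i\le m,\\
T(m,j)&=T(0,j)+V_m-A_mv_j, && m<j,
\end{aligned}$$

where $T(0,j)=V_n-2V_j-v_j(A_n-2A_j)$. Substitution gives

$$F(m)=V_m-V_n+\min_{1\le i\le m}\{G^{q-1}(i)+v_iA_n-v_iA_m\}, \tag{2.1a}$$

$$G^q(j)=C_j+T(0,j)+\min_{0\le m<j}\{F(m)+V_m-A_mv_j\}. \tag{2.1b}$$

In (2.1a), lines of slope $-v_i$ are evaluated at $A_m$. In (2.1b), lines of slope $-A_m$ are evaluated at $v_j$. In both, the slopes are nonincreasing and the query points are nondecreasing. Lemma 2 applies, with the abscissa of intersection as the threshold of two lines, or $\pm\infty$ if they are parallel. A stage thus takes $O(n)$ time, and (1.1) is solved in $O(pn)$ time.

For the relaxed model, omit the superscripts and run the two queues together in the order $F(0),G(1),F(1),\dots,G(n)$. The total time is $O(n)$.

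## 3. The stepwise case

Let $f_t(x)=0$ for $x\le r_t$ and $f_t(x)=b_t$ otherwise, where $r_t,b_t>0$. A center *covers* $t$ if it lies in $[v_t-r_t,v_t+r_t]$. A new rightmost center $j$ saves the penalties of the points that it covers and its predecessor $i$ does not. Put $v_0=-\infty$, $g(0)=\sum_tb_t$, and $g(i)=G^{q-1}(i)$ for $i\ge1$. Then (1.2) becomes

$$G^q(j)=C_j+\min_{0\le i<j}\Big\{g(i)-\sum\{b_t: v_i<v_t-r_t\le v_j\le v_t+r_t\}\Big\}. \tag{3.1}$$

The term $i=0$ alone gives $G^1(j)$. The relaxed model requires a single stage, with $g(i)=G(i)$ for $i\ge1$.

Suppose that

$$v_t-r_t\ \text{ and }\ v_t+r_t\ \text{ are both nondecreasing in } t. \tag{3.2}$$

The sets $\{t:v_t+r_t<v_j\}$ and $\{t:v_t-r_t\le v_j\}$ are then initial segments of $\{1,\dots,n\}$ which grow with $j$. Let $\alpha_j$ and $\beta_j$ be their respective total penalties, with $\beta_0=0$. All these numbers are found by merging in $O(n)$ time. The sum in (3.1) equals $\beta_j-\max\{\alpha_j,\beta_i\}$, and so

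$$G^q(j)=C_j-\beta_j+\min_{0\le i<j}\phi_i(\alpha_j),\qquad\text{where }\ \phi_i(x)=g(i)+\max\{x,\beta_i\}.$$

For $i<k$ the function $\phi_i-\phi_k$ is continuous and nondecreasing, with at most three linear pieces, so a threshold is found in constant time. By Lemma 2, under (3.2) the model is solved in $O(pn)$ time and the relaxed model in $O(n)$ time. Both subcases treated in [6] reduce to this situation.

**Subcase I.** All the penalties are infinite, i.e., every point must be covered. Replace $r_t$ by

$$r'_t=\min_s\{r_s+|v_s-v_t|\}.$$

These radii are computed in $O(n)$ time by one pass in each direction. Since $r'_t\le r_t$, the triangle inequality shows that a set covers all the points under the new radii exactly when it does so under the old ones. Also, $|r'_{t+1}-r'_t|\le v_{t+1}-v_t$, which gives (3.2).

Now replace each penalty by $1+\sum_j|C_j|$. Every set that covers all the points is then cheaper than every set that does not. An optimal solution therefore either solves the original problem or shows it to be infeasible.

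**Subcase II.** All the radii are equal. Then (3.2) holds as it stands.

## 4. A direct approach for the stepwise case

For arbitrary radii, use binary search to find the first and last indices, $n_t$ and $m_t$, of the sites that cover $t$. The minimum in (3.1) is taken over the array

$$E(i)=g(i)-\sum\{b_t: i<n_t\le j\le m_t\},\qquad 0\le i<j.$$

The array is empty for $j=0$. We pass from $j-1$ to $j$ as follows.

1. Append the entry $E(j-1)=g(j-1)$.
2. For each $t$ with $n_t=j$, subtract $b_t$ from all entries $i<n_t$.
3. For each $t$ with $m_t=j-1$, add $b_t$ to all entries $i<n_t$.

A stage consists of $n$ appends, at most $2n$ additions to a prefix, and $n$ requests for the minimum.

Store the array at the leaves of a balanced binary tree, with $+\infty$ for the entries not yet appended. Each node holds an offset, and an entry is the sum of the offsets on its path from the root. Each node also holds the least sum of offsets along a path from itself down to a leaf. An update changes $O(\log n)$ nodes, and the minimum is read at the root.

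A stage therefore takes $O(n\log n)$ time, which is also the total for the relaxed model. For general $p$ we obtain the $O(pn\log n)$ bound of [10]. Together with Theorem 1, this solves the $p$-coverage problem in $O(\min\{n^2,\,pn\log n\})$ time, which subsumes the $O(n^2\log^2n)$ parametric bound of [6].
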